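# Calibrated Prediction Intervals: A Proof by Resampling

Claude

*Autonomous unpublished manuscript*

## 1 Abstract

A prediction band can be calibrated by widening it about a fitted hyperplane until it holds a fraction $1-\alpha$ of the sample. The main theorem of (Pitkin, 2014), Theorem 4.3.1, says that the calibrated half-width converges in probability to its population counterpart. It requires i.i.d. cases, coefficients that converge in probability, and a unique population quantile. We prove it by drawing a fixed number of cases from the sample and applying the union bound. The proof uses no auxiliary lemma and no limit theorem, and it needs neither moments nor a density. It extends to estimated band shapes that ignore the order of the cases and, almost surely, converge pointwise to a positive limit. We also derive the coverage guarantee, which for parallel bands holds even when the residuals have atoms.

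## 2 Introduction

The textbook prediction interval
$$x^T\hat\beta\;\pm\;t_{\alpha/2,\,n-d}\,\hat\sigma\sqrt{1+x^T(\mathbf X^T\mathbf X)^{-1}x}\tag{1}$$
is derived from a linear mean and independent Gaussian errors of constant variance. Without those assumptions its multiplier need not be right. Chapter 4 of (Pitkin, 2014) therefore takes the multiplier from the data, choosing the smallest one that captures a fraction $1-\alpha$ of the observed responses. The method is also recommended by (Berk et al., 2018), and (Barber et al., 2021) study it as the "naive" interval.

With known coefficients, its justification would be the consistency of a sample quantile. The difficulty is that the same cases are used to fit and to calibrate, so the residuals are dependent. Pitkin approaches this through the continuity of the half-width as a function of the distribution and the coefficients.

Quantiles of residuals have a longer history. (Welsh, 1986) gives asymptotic representations for scale estimators built from them, and (Olive, 2007) uses them for prediction under i.i.d. errors. (Steinberger and Leeb, 2016) treat leave-one-out residuals through the covariances of pairs of indicators. (Amann et al., 2025, Appendix B.2) relate intervals based on fitted residuals to the jackknife. The closest general result we know is that of (Hansmann and Kohler, 2017): a unique quantile is estimated consistently from perturbed data if the average absolute perturbation tends to zero almost surely.

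Our argument borrows a device from the proof of Chernoff's bound by (Impagliazzo and Kabanets, 2010); see also (Linial and Luria, 2014). If many members of a list have a property, then a few members drawn at random have a fair chance of all having it. We apply this device directly to the dependent residuals. Only a fixed number of them are then in view at once, and the estimation of the coefficients costs a single term in a union bound.

Section 3 states and proves the theorem and its consequences. Section 4 compares the proof with the alternatives, and Section 5 concludes. The appendix treats coverage in the presence of atoms and plays no part in the main theorem.

## 3 Marginally calibrated intervals

### 3.1 Precise statement

Let $(X,Y),(X_1,Y_1),(X_2,Y_2),\dots$ be i.i.d. with an arbitrary distribution $F$ on $\mathbb R^d\times\mathbb R$. The vector $X$ may include an intercept. The sample $S$ consists of cases $1,\dots,n$, and $(X,Y)$ serves as a future case. Fix $0<\alpha<1$ and $\beta\in\mathbb R^d$, and let $\hat\beta$ be an estimator computed from $S$. All estimators are assumed measurable. Write
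$$R=|Y-X^T\beta|,\qquad R_i=|Y_i-X_i^T\beta|,\qquad \hat R_i=|Y_i-X_i^T\hat\beta|.$$
The population and calibrated half-widths are
$$K_0=\inf\{k:P(R\le k)\ge1-\alpha\},\qquad \hat K=\inf\Big\{k:\tfrac1n\#\{i:\hat R_i\le k\}\ge1-\alpha\Big\}.$$
Thus $\hat K$ is the $\lceil(1-\alpha)n\rceil$-th smallest $\hat R_i$. With or without ties, at least a fraction $1-\alpha$ of the $\hat R_i$ are $\le\hat K$, and at least a fraction $\alpha$ are $\ge\hat K$.

As usual for a quantile, $K_0$ is called *unique* if $P(R\le k)>1-\alpha$ for every $k>K_0$. This holds whenever the equation $P(R\le k)=1-\alpha$ has exactly one solution, and it also allows the distribution function to jump across that level. For a unique $K_0$ and every $\varepsilon>0$,
$$P(R>K_0+\varepsilon)<\alpha,\qquad P(R<K_0-\varepsilon)<1-\alpha.\tag{2}$$
The first inequality is uniqueness, and the second follows from the definition of $K_0$.

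### 3.2 Parallel bands

**Theorem 3.1** (Pitkin, 2014, Theorem 4.3.1). *If $\hat\beta\to\beta$ in probability and $K_0$ is unique, then $\hat K\to K_0$ in probability.*

This is the general form of the theorem, for any convergent estimator, which Pitkin indicates in a footnote. Least squares meets the hypothesis under his assumptions. When second moments are finite and $E[XX^T]$ is nonsingular, the sample moments converge, and so
$$\hat\beta=\Big(\tfrac1n\sum X_iX_i^T\Big)^{-1}\tfrac1n\sum X_iY_i\;\longrightarrow\;E[XX^T]^{-1}E[XY].$$

**Proof.** Fix $\varepsilon>0$ and an integer $m\ge1$. Independently of the sample, draw $m$ indices uniformly with replacement from $\{1,\dots,n\}$, and call the first one $I$. We have $|\hat R_I-R_I|\le\|X_I\|\,\|\hat\beta-\beta\|$, and $X_I$ is distributed as $X$. Hence, for every $M>0$,
$$\rho_n:=P(|\hat R_I-R_I|>\varepsilon)\le P(\|X\|>M)+P(\|\hat\beta-\beta\|>\varepsilon/M),$$
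so $\rho_n\to0$.

Given a sample with $\hat K>K_0+2\varepsilon$, the probability that all $m$ drawn cases have $\hat R_i>K_0+2\varepsilon$ is at least $\alpha^m$. That outcome requires one of three events: an index is repeated; some drawn case has $|\hat R_i-R_i|>\varepsilon$; or the indices are distinct and the drawn $R_i$, which are then independent copies of $R$, all exceed $K_0+\varepsilon$. By the union bound,
$$\alpha^m\,P(\hat K>K_0+2\varepsilon)\;\le\;\frac{m^2}{n}+m\rho_n+P(R>K_0+\varepsilon)^m.\tag{3}$$
The same argument, applied to the residuals at or below $\hat K$, gives
$$(1-\alpha)^m\,P(\hat K<K_0-2\varepsilon)\;\le\;\frac{m^2}{n}+m\rho_n+P(R<K_0-\varepsilon)^m.$$
Therefore
$$\limsup_{n\to\infty}P(|\hat K-K_0|>2\varepsilon)\le\left(\frac{P(R>K_0+\varepsilon)}{\alpha}\right)^{m}+\left(\frac{P(R<K_0-\varepsilon)}{1-\alpha}\right)^{m}.$$
Both ratios are less than one by (2), and $m$ is arbitrary. ∎

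### 3.3 Nonparallel bands

Now consider bands $x^T\hat\beta\pm\hat K\hat\lambda(x)$, where $\hat\lambda>0$ estimates a fixed shape $\lambda>0$. Redefine
$$R_i=\frac{|Y_i-X_i^T\beta|}{\lambda(X_i)},\qquad \hat R_i=\frac{|Y_i-X_i^T\hat\beta|}{\hat\lambda(X_i)},$$
and redefine $R$, $K_0$ and $\hat K$ accordingly. Call $\hat\lambda$ *symmetric* if reordering the cases leaves it unchanged. Every nonrandom shape is symmetric, as is every shape computed from $n$ and the empirical distribution.

**Corollary 3.2.** *Suppose that $\hat\beta\to\beta$ in probability and $K_0$ is unique. Suppose also that $\hat\lambda$ is symmetric and that, with probability one, $\hat\lambda(x)\to\lambda(x)$ for all $x$. Then $\hat K\to K_0$ in probability.*

**Proof.** The preceding proof used the form of the residuals only to show that $\rho_n\to0$. Put $U_n=\lambda(X_I)/\hat\lambda(X_I)$. By symmetry, $U_n$ has the distribution of $\lambda(X_1)/\hat\lambda(X_1)$, so $U_n\to1$ in probability. Also
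$$|\hat R_I-R_I|\le U_n\frac{\|X_I\|}{\lambda(X_I)}\|\hat\beta-\beta\|+|U_n-1|\,R_I.\tag{4}$$
The distributions of $\|X_I\|/\lambda(X_I)$ and $R_I$ do not depend on $n$, so the right side tends to zero in probability. ∎

The funnel shape in (1) is symmetric; we use the Moore–Penrose inverse if $\mathbf X^T\mathbf X$ is singular. When $E[XX^T]$ is finite and nonsingular, $(\mathbf X^T\mathbf X)^{-1}\to0$ almost surely, so the corollary applies with $\lambda\equiv1$.

Pitkin's Corollary 4.3.3 mentions pointwise convergence alone. We have added symmetry because the statement is false without some restriction. To see this, take $\hat\beta=\beta$ and $\lambda\equiv1$, let $X$ have no atoms, and let $K_0>0$ be unique. Set $\hat\lambda=2$ on $\{X_i:\sqrt n<i\le n\}$ and $\hat\lambda=1$ elsewhere. Almost surely the $X_i$ are distinct, and then $\hat\lambda(x)\to1$ for every $x$. Yet $\hat R_I=R_I/2$ with probability at least $1-n^{-1/2}$, so the proof of Theorem 3.1 gives $\hat K\to K_0/2$.

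### 3.4 Coverage

The coverage of the calibrated band, given the sample, is
$$Q_n=P\big(|Y-X^T\hat\beta|\le\hat K\hat\lambda(X)\mid S\big),$$
with $\hat\lambda\equiv1$ for parallel bands. Its marginal coverage is $E[Q_n]$.

**Corollary 3.3.** *Under the hypotheses of Theorem 3.1 or Corollary 3.2, if $P(R=K_0)=0$, then $E|Q_n-(1-\alpha)|\to0$.*

**Proof.** Let $\hat R=|Y-X^T\hat\beta|/\hat\lambda(X)$. Inequality (4), written for the future case, gives $\hat R\to R$ in probability. Thus $\hat R-\hat K$ converges in probability to $R-K_0$, which is almost surely nonzero. It follows that
$$E\big|Q_n-P(R\le K_0)\big|\le P\big(\mathbf 1\{\hat R\le\hat K\}\ne\mathbf 1\{R\le K_0\}\big)\to0.$$
Finally, $P(R<K_0)\le1-\alpha\le P(R\le K_0)$, and the two outer terms are equal. ∎

When $R$ has an atom at $K_0$, an arbitrarily small change in the band can exclude positive mass. Convergence of $\hat K$ then does not settle coverage, but the lower guarantee still holds.

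**Proposition 3.4.** *Let $\hat\lambda$ be a fixed nonrandom shape, such as $\hat\lambda\equiv1$, or the funnel in (1). For every $F$, every estimator $\hat\beta$ and every $q<1-\alpha$, we have $P(Q_n\le q)\to0$. In particular, $\liminf E[Q_n]\ge1-\alpha$.*

This is also a consequence of the uniform law of (Vapnik and Chervonenkis, 1971). The appendix proves it directly by resampling.

## 4 Comparison of proofs

We know of four other routes to Theorem 3.1. Each starts, as ours does, from the convergence of $\hat\beta$.

**(a) Continuity of the half-width.** Pitkin combines weak convergence of the empirical distribution with a continuity lemma. His argument for that lemma passes through continuity of the coverage function, strict monotonicity and inversion. It introduces a density bounded away from zero, which the theorem does not assume. Moreover, the coverage function can be discontinuous when there are atoms. Slutsky's theorem and the convergence theorem for quantiles repair this route, at the price of two further cited results.

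**(b) A uniform law.** Parallel bands form a Vapnik–Chervonenkis class, so their empirical masses converge uniformly. One then compares the population masses at $\hat\beta$ and $\beta$ and inverts. The dependence among the residuals is handled inside the cited uniform law.

**(c) Perturbed data.** One can write $\frac1n\sum|\hat R_i-R_i|\le\|\hat\beta-\beta\|\,\frac1n\sum\|X_i\|$ and appeal to a theorem like that of (Hansmann and Kohler, 2017). Written out, such an argument controls the average of the $\|X_i\|$, bounds the fraction of displaced residuals, and compares two empirical distribution functions. It then applies the law of large numbers to the unobserved one and inverts.

**(d) Envelopes.** Route (c) can be shortened in the manner of (Wald, 1949). On the event $\|\hat\beta-\beta\|\le\delta$, every $\hat R_i$ lies between $R_i-\delta\|X_i\|$ and $R_i+\delta\|X_i\|$. One chooses $\delta$ by continuity of measure, applies the law of large numbers to both envelopes, and inverts. This is brief once that law is granted. It needs a bound on all $n$ residuals at once, which the pointwise convergence in Corollary 3.2 does not supply.

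Each of these routes first obtains a limit theorem for the empirical distribution of independent variables and then transfers it to the fitted residuals. Our proof is simpler in that it has no such intermediate object. Inequality (3) bounds the error probability of $\hat K$ directly, from independence and the union bound.

There is little left to remove, because the theorem contains Bernoulli's weak law. Take $\hat\beta=\beta=0$ and $Y\in\{0,1\}$. Then $\hat K=0$ exactly when the frequency of zeros is at least $1-\alpha$, and $K_0$ is unique whenever $1-\alpha\ne P(Y=0)$. Applied at levels on either side of $P(Y=0)$, the theorem says that this frequency converges in probability to $P(Y=0)$. Any proof must therefore cite or reprove that law. Ours reproves it, and the passage to estimated coefficients adds only the term $m\rho_n$.

The same example shows that uniqueness cannot be dropped. If $P(Y=0)=\alpha=1/2$, then for every odd $n$ the half-width $\hat K$ equals $0$ or $1$ with equal probability.

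## 5 Conclusion

For i.i.d. cases and a unique population quantile, in-sample calibration is consistent as soon as one randomly chosen fitted residual approaches its population counterpart in probability. Drawing $m$ cases turns that fact into Pitkin's theorem. Linearity of the fit and the shape of the band enter only in verifying it.

## Appendix

**Proof of Proposition 3.4.** We describe a subset of the band by a bounded number of cases. This is the idea of sample compression (Littlestone and Warmuth, 1986) and of random sampling in geometry (Clarkson, 1987).

We use two standard facts about a nonempty bounded polyhedron in $\mathbb R^D$ (Schrijver, 1986, Chapters 7–8). Each of its points is a convex combination of $D+1$ vertices, with repetitions allowed. Each vertex is the unique solution of some $D$ of the defining inequalities, taken as equations.

For $z=(x,y)$, let $\phi(z)\in\mathbb R^D$ list the monomials of degree at most two in $z$, together with $\hat\lambda(x)^2$ if the shape is fixed. Put
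$$B(\theta)=\{z:\theta^T\phi(z)\ge0\}.$$
The calibrated band is $\{z:\hat K^2\hat\lambda(x)^2-(y-x^T\hat\beta)^2\ge0\}$. After rescaling the coefficients, it equals $B(\hat\theta)$ for some $\hat\theta\in[-1,1]^D$, and $Q_n=F(B(\hat\theta))$.

We may assume $0<q<1-\alpha$. Set $r=D(D+1)$ and fix $m>r$. Any points $z_1,\dots,z_m$ define a bounded polyhedron
$$\Pi=\{\theta\in[-1,1]^D:\ \theta^T\phi(z_j)\ge0\text{ for }j=1,\dots,m\}$$
by $m+2D$ numbered inequalities. A *code* $c$ is a list of $D+1$ blocks, each consisting of $D$ of these numbers. There are $(m+2D)^r$ codes. If every block, read as a system of equations, has a unique solution, call the solutions $\theta_0,\dots,\theta_D$ and put $C_c=\bigcap_l B(\theta_l)$. Otherwise put $C_c=\emptyset$. Call $(z_1,\dots,z_m)$ *exceptional* if some $C_c$ contains all the points and has $F(C_c)\le q$.

For a fixed code, $C_c$ depends on at most $r$ of the points, and the code specifies which ones. Condition on those points, and then sum over codes. This shows that $m$ independent draws from $F$ are exceptional with probability at most $(m+2D)^rq^{m-r}$.

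Next suppose that $\theta\in[-1,1]^D$, that $B(\theta)$ contains all the $z_j$, and that $F(B(\theta))\le q$. Then $\theta\in\Pi$, so $\theta$ is a convex combination of vertices $\theta_0,\dots,\theta_D$ given by some code $c$. The set $C_c$ contains every $z_j$ because the vertices lie in $\Pi$. It is contained in $B(\theta)$ because a convex combination of nonnegative numbers is nonnegative. Hence the points are exceptional.

Now draw $m$ cases from the sample, as in Theorem 3.1. Given a sample with $Q_n\le q$, they all lie in $B(\hat\theta)$ with probability at least $(1-\alpha)^m$, and they are then exceptional. Conditional only on the indices being distinct, the drawn cases are independent with distribution $F$. Therefore
$$(1-\alpha)^m\,P(Q_n\le q)\le\frac{m^2}{n}+(m+2D)^r q^{m-r}.$$
Divide by $(1-\alpha)^m$, let $n\to\infty$, and then let $m\to\infty$. Since $q<1-\alpha$, this gives $P(Q_n\le q)\to0$. The last assertion follows from $E[Q_n]\ge q\,P(Q_n>q)$ on letting $q\uparrow1-\alpha$. ∎

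## Bibliography

N. Amann, H. Leeb, and L. Steinberger. Uncertainty quantification via cross-validation and its variants under algorithmic stability. arXiv:2312.14596, version of 2025.

R. F. Barber, E. J. Candès, A. Ramdas, and R. J. Tibshirani. Predictive inference with the jackknife+. *The Annals of Statistics*, 49(1):486–507, 2021.

R. Berk, A. Buja, L. Brown, E. George, A. K. Kuchibhotla, W. Su, and L. Zhao. Assumption lean regression. arXiv:1806.09014, 2018.

K. L. Clarkson. New applications of random sampling in computational geometry. *Discrete & Computational Geometry*, 2:195–222, 1987.

M. Hansmann and M. Kohler. Estimation of quantiles from data with additional measurement errors. *Statistica Sinica*, 27:1661–1673, 2017.

R. Impagliazzo and V. Kabanets. Constructive proofs of concentration bounds. Electronic Colloquium on Computational Complexity, Report TR10-072, 2010.

N. Linial and Z. Luria. Chernoff's inequality: a very elementary proof. arXiv:1403.7739, 2014.

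N. Littlestone and M. K. Warmuth. Relating data compression and learnability. Technical report, University of California, Santa Cruz, 1986.

D. J. Olive. Prediction intervals for regression models. *Computational Statistics & Data Analysis*, 51:3115–3122, 2007.

E. Pitkin. *Inference for Approximating Regression Models*. PhD dissertation, University of Pennsylvania, 2014.

A. Schrijver. *Theory of Linear and Integer Programming*. Wiley, 1986.

L. Steinberger and H. Leeb. Leave-one-out prediction intervals in linear regression models with many variables. arXiv:1602.05801, 2016.

V. N. Vapnik and A. Ya. Chervonenkis. On the uniform convergence of relative frequencies of events to their probabilities. *Theory of Probability and Its Applications*, 16(2):264–280, 1971.

A. Wald. Note on the consistency of the maximum likelihood estimate. *The Annals of Mathematical Statistics*, 20(4):595–601, 1949.

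A. H. Welsh. Bahadur representations for robust scale estimators based on regression residuals. *The Annals of Statistics*, 14(3):1246–1251, 1986.
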